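\documentclass{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}
\title{Sharp Dimension-Free Generalization Rates for the Tikhonov Layer of Compound Gaussian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compound Gaussian networks solve linear inverse problems by passing an estimated scale variable to a Tikhonov layer with a learned covariance matrix. The known generalization bounds pay for every free entry of this matrix, so they are informative only when training signals outnumber pixels. We ask how fast the layer generalizes when the signal dimension is unrestricted. For diagonal or tridiagonal covariances, any fixed scale estimator, and mean-absolute error, we prove that $N$ training signals give a relative generalization error of $\mathcal{O}(N^{-\alpha}\ln N)$ in every dimension, where
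\[
\alpha=\inf_{s>0}\frac{\arsinh(\gamma^{-1}\cosh s)}{2s}
\]
and $\gamma$ is a gain computed from the row and column sums of the sensing matrix. The exponent is $1/2$ for $\gamma\le1$, $1/3$ for $\gamma=2$, and $1/4$ for $\gamma=2\sqrt2$. For every $\gamma>1$, we show that no learning rule achieves a better exponent. The same number determines for which $p$ the Tikhonov solution is bounded on $\ell_p$ independently of dimension.
\end{abstract}

\section*{Nomenclature}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$\norm{X}_{S_t}$}]
\item[$\odot$] Entrywise product.
\item[$A$] Sensing matrix in $\R^{m\times n}$; $A_{\bm z}=A\Diag(\bm z)$.
\item[$|A|$] Matrix of absolute values of the entries of $A$.
\item[$\norm{A}_p$] Operator norm on $\ell_p$. The largest absolute column sum is $\norm{A}_1$ and the largest absolute row sum is $\norm{A}_\infty$.
\item[$\norm{X}_{S_t}$] Schatten norm, the $\ell_t$ norm of the singular values.
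\item[$\ip{X}{Y}$] $=\tr(X^TY)$.
\item[$T(W)$] $=W^T(I+WW^T)^{-1}$.
\item[$k_\gamma,C_\gamma$] Positive constants that depend only on $\gamma$ and may change from line to line.
\end{IEEEdescription}

\section{Introduction}

\IEEEPARstart{U}{nrolling} an iterative algorithm into a neural network~\cite{GL} is a common way to combine a measurement model with training data. It is especially attractive in imaging, where a training set may contain far fewer images than an image contains pixels. The compound Gaussian (CG) networks CG-Net~\cite{CGNet} and DR-CG-Net~\cite{DRCGNet} are reported to perform well in this regime. Both alternate between updates of a scale variable and Tikhonov layers with a learned covariance matrix.

Lyons, Raj, and Cheney~\cite{LRC} proved generalization error bounds (GEBs) for these networks. For DR-CG-Net, the tridiagonal covariance contributes a term of order $\sqrt{n/N}$ relative to the size of the loss, up to logarithms. Here $n$ is the signal dimension and $N$ is the number of training signals. No other parameter of that network incurs a polynomial cost in $n$. Their paper closes by suggesting that the Tikhonov solution holds the key to small training sets.

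This raises a basic question. Can the covariance of a Tikhonov layer be learned from a number of signals that does not depend on $n$, and if so, at what rate? We show that it can, and that the best rate is in general slower than $N^{-1/2}$. In particular, we:
\begin{enumerate}
\item Prove a GEB of order $N^{-\alpha}\ln N$ for the covariance of the output layer. The exponent is an explicit function of one gain parameter. The bound holds for every data distribution of bounded energy and allows the scale variable to depend arbitrarily on the measurements.
\item Prove a minimax lower bound with the same exponent.
\item Determine the exact power of the dimension by which the Tikhonov solution can amplify $\ell_p$ norms. This also corrects an auxiliary estimate in~\cite{LRC}.
\end{enumerate}

The GEBs of~\cite{LRC}, like those for other unrolled networks~\cite{BRS,KP}, cover the parameter space and therefore grow with its dimension. A recent survey of the area is~\cite{CMR}. The closest dimension-free results are due to Alberti \emph{et al.}~\cite{ADLRS}, who learn a Tikhonov regularizer under squared loss. They require either a compactly embedded parameter set or sub-Gaussian signals with trace-class covariance, and their reconstruction is affine in the measurements. We need neither condition. Norm-based bounds~\cite{GRS} also avoid counting parameters, but the Neumann series that would express a Tikhonov layer as such a network is guaranteed to converge only when the gain is below one.

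Our proofs draw on several known ideas. The scalar inequality in Lemma~\ref{lem:two} is the upper Stroock--Varopoulos-type inequality for symmetric Markov generators of Liskevich and Semenov~\cite{LS}; see also~\cite[App.~E]{KS}. We extend it to matrices by the argument behind Klein's inequality~\cite{Carlen}, and we use a contraction lemma of Meir and Zhang~\cite{MZ}. Our extremal matrices are weighted versions of trees. The $p$-dependence of $\ell_p$ spectra on trees is classical~\cite{FP}, and Tessera~\cite{Tessera} used it to show that inversion does not preserve bounded row and column sums. The new step in the upper bound is to solve the Tikhonov system for all hypotheses and all training signals at once, as one matrix-valued system, and to control its singular values.

\subsection{Generalization Error}

Let $\mathcal S=\{(\bm y_i,\bm c_i)\}_{i=1}^N$ consist of independent draws from an unknown distribution $\mathcal D$ of measurements and signals. As for DR-CG-Net, the loss is the mean-absolute error. A reconstruction map $\widehat{\bm c}$ has actual and empirical losses
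\begin{align*}
\mathcal L(\widehat{\bm c})&=\frac1n\E_{(\bm y,\bm c)\sim\mathcal D}\norm{\widehat{\bm c}(\bm y)-\bm c}_1,\\
\mathcal L_{\mathcal S}(\widehat{\bm c})&=\frac1{nN}\sum_{i=1}^N\norm{\widehat{\bm c}(\bm y_i)-\bm c_i}_1 .
\end{align*}
Its \textbf{generalization error} is $|\mathcal L(\widehat{\bm c})-\mathcal L_{\mathcal S}(\widehat{\bm c})|$. Its \textbf{excess loss} over a hypothesis class $\mathcal H$ is $\mathcal L(\widehat{\bm c})-\inf_{\mathcal H}\mathcal L$.

\section{The Tikhonov Layer of a Compound Gaussian Network}

\subsection{Network Output}

The CG model factors a signal as $\bm c=\bm z\odot\bm u$, with a scale variable $\bm z$ and a Gaussian variable $\bm u$. Given $\bm z$ and measurements $\bm y=A\bm c+\bm\nu$, a Tikhonov layer with covariance $P$ estimates $\bm u$ by
\[
\mathcal T_{\bm y}(\bm z;P)=PA_{\bm z}^T\bm r,\qquad \bm r=(I+A_{\bm z}PA_{\bm z}^T)^{-1}\bm y .
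\]
We call $\bm r$ the residual. The layers before the last Tikhonov layer define a measurable \textbf{scale map} $\zeta:\R^m\to[0,z_\infty]^n$, and the network returns
\[
\widehat{\bm c}(\bm y;\zeta,P)=\zeta(\bm y)\odot\mathcal T_{\bm y}(\zeta(\bm y);P).
\]
Our hypothesis class is
\[
\mathcal H=\{\widehat{\bm c}(\cdot\,;\zeta,P):\zeta\in\mathcal Z,\ P\in\mathcal P\}.
\]
Here $\mathcal P$ is a compact set of positive semidefinite matrices, and $\mathcal Z$ is a finite family of scale maps chosen before the data are seen. For example, $\mathcal Z$ may contain one pretrained network, or all finite-precision settings of a network's weights.

This differs from the architecture in~\cite{LRC} in two respects. The covariance of the last layer is learned separately from any covariance used inside $\zeta$. We also omit the final projection onto a Euclidean ball, which~\cite{LRC} includes for technical reasons.

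\subsection{Gain and Exponent}

For $\gamma>0$ and $0\le\beta\le\frac12$, define
\begin{align}
\alpha=\alpha(\gamma)&=\inf_{s>0}\frac{\arsinh(\gamma^{-1}\cosh s)}{2s},\label{eq:alpha}\\
\mu(\beta)&=\sup_{s\ge0}\frac{\sinh(2\beta s)}{\cosh s}.\nonumber
\end{align}
The quotient in (\ref{eq:alpha}) tends to $\infty$ as $s\to0$ and to $\frac12$ as $s\to\infty$. It is below $\frac12$ exactly when $\cosh s<\gamma\sinh s$. Thus $\alpha=\frac12$ for $\gamma\le1$. For $\gamma>1$, the infimum is attained and $0<\alpha<\frac12$. Elementary maximization gives $\mu(\frac13)=\frac12$ and $\mu(\frac14)=1/(2\sqrt2)$, so
\[
\alpha(2)=\tfrac13,\qquad\alpha(2\sqrt2)=\tfrac14 .
\]
As $\gamma\to\infty$, we have $\gamma\alpha(\gamma)\to\min_{s>0}\cosh(s)/(2s)\approx0.754$.

By definition, $\gamma\mu(\alpha)\le1$. Since $\mu$ is convex and $\mu(0)=0$, it follows that $\gamma\mu((1-\delta)\alpha)\le1-\delta$ for $0<\delta\le1$. Hence
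\begin{equation}\label{eq:Lambda}
\Lambda_\beta:=\frac1{1-\gamma^2\mu(\beta)^2}\le\frac1\delta\quad\text{for }\beta=(1-\delta)\alpha .
\end{equation}

\section{Generalization Error Bounds}

We state the assumptions first. They are followed by the upper bound, the lower bound, and the $\ell_p$ estimate with the same exponent.

\subsection{Boundedness Assumptions}

\begin{assumption}\label{as:data}
Almost surely, $\norm{\bm y}_2\le y_{\max}$ and $\norm{\bm c}_2\le c_{\max}$.
\end{assumption}

\begin{assumption}\label{as:gain}
There is a symmetric matrix $\bar P$ such that $|P_{jk}|\le\bar P_{jk}$ for all $P\in\mathcal P$ and all $j,k$. With $\bar p=\norm{\bar P}_\infty$, the \textbf{gain} satisfies
\[
z_\infty\sqrt{\bar p\,\norm{A}_1\norm{A}_\infty}\le\gamma .
\]
\end{assumption}

For covariances with $\norm{P}_2\le p_{\max}$, we may take $\bar p=p_{\max}$ in the diagonal case. We may take $\bar p=2p_{\max}$ in the tridiagonal case, because off-diagonal entries are at most $p_{\max}/2$ in absolute value.

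If $A$ is nonnegative with constant row sums and constant column sums, then $\sqrt{\norm{A}_1\norm{A}_\infty}=\norm{A}_2$. Periodic blurs and biregular binary sensing matrices are examples. For these, the gain is the signal-to-noise amplitude ratio that the layer is allowed to assume, and it need not grow with $n$.

We measure errors against the scale
\[
B=z_\infty^2\,\bar p\,\norm{A}_\infty\frac{\sqrt m}{n}\,y_{\max}.
\]
Since $\norm{\bm r}_1\le\sqrt m\norm{\bm y}_2$, every hypothesis satisfies $\frac1n\norm{\widehat{\bm c}(\bm y)}_1\le B$. For the nonnegative matrices above, $B=z_\infty^2\bar p\norm{A}_2y_{\max}/\sqrt n$. This has the same $1/\sqrt n$ scaling as the loss in~\cite[Thm.~4]{LRC}.

\subsection{Upper Bound}

\begin{theorem}[Dimension-Free GEB]\label{thm:upper}
Let Assumptions~\ref{as:data} and~\ref{as:gain} hold. With probability at least $1-\varepsilon$, every $\widehat{\bm c}\in\mathcal H$ satisfies
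\begin{multline*}
|\mathcal L(\widehat{\bm c})-\mathcal L_{\mathcal S}(\widehat{\bm c})|\le\frac{4B\ln(eN)}{N^{\alpha(\gamma)}}\\
+\Big(B+\frac{c_{\max}}{\sqrt n}\Big)\sqrt{\frac{\ln(2|\mathcal Z|/\varepsilon)}{2N}} .
\end{multline*}
If $\gamma<1$, the first term can be replaced by $2B/((1-\gamma^2)\sqrt N)$. If $|\mathcal Z|=1$, the first term also bounds the expected excess loss of an empirical loss minimizer.
\end{theorem}

The proof is in Section~\ref{sec:upper}. The dimensions enter only through the scale of the loss, although $\mathcal P$ may have $2n-1$ free parameters.

\subsection{Lower Bound}

The lower bound needs no adaptive scale map. Let $\mathcal H_0$ be the class with $\zeta\equiv\bm 1$ and with $P$ ranging over diagonal matrices with entries in $[\frac12,1]$, so that $z_\infty=\bar p=1$. A \textbf{learning rule} is any procedure, possibly randomized, that turns $\mathcal S$ into a reconstruction map $\widehat{\bm c}_{\mathcal S}$. This map need not belong to $\mathcal H_0$.

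\begin{theorem}[Optimality of the Exponent]\label{thm:lower}
Let $\gamma>1$ and $N\ge C_\gamma$. There is a sensing matrix with $m<n$ and $\norm{A}_1,\norm{A}_\infty\le\gamma$ that has the following property. For every learning rule, some $\mathcal D$ satisfying Assumption~\ref{as:data} with $y_{\max}=1$ and $c_{\max}=\frac12$ gives
\begin{equation}\label{eq:lower}
\E\,\mathcal L(\widehat{\bm c}_{\mathcal S})-\inf_{\mathcal H_0}\mathcal L\ \ge\ \frac{k_\gamma B}{N^{\alpha(\gamma)}\ln N}.
\end{equation}
If $\gamma\ge3$, there is also such a matrix with $n\le C_\gamma N\ln N$ when the right side is replaced by
\[
k_\gamma BN^{-1/(\gamma\ln2)}(\ln N)^{-3/2}.
\]
In both cases, the same lower bound holds for $\E\sup_{\mathcal H_0}(\mathcal L-\mathcal L_{\mathcal S})$ under some such $\mathcal D$.
\end{theorem}

The proof is in Section~\ref{sec:lower}. The matrices that attain the exact exponent are very large. The second statement shows that a rate $N^{-\Theta(1/\gamma)}$ already appears when $n$ is nearly linear in $N$.

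In these examples every output of $\mathcal H_0$ has norm at most $\frac12$, so the projection used in~\cite{LRC} is inactive. The lower bound therefore applies to the architecture of that paper with a constant scale update.

\textbf{Observation:} Fix $\gamma>1$. Uniformly over sensing matrices and distributions, learning the covariance to excess loss $\epsilon B$ takes $\epsilon^{-1/\alpha(\gamma)}$ training signals, up to powers of $\ln(1/\epsilon)$. The count is $\epsilon^{-3}$ at gain $2$ and $\epsilon^{-4}$ at gain $2\sqrt2$. Doubling a large gain thus roughly squares the required training set, whereas increasing the resolution at fixed gain costs nothing.

\subsection{Stability in $\ell_p$}

\begin{theorem}[$\ell_p$ Norm of the Tikhonov Solution]\label{thm:lp}
Let $1\le p\le\infty$ and $\beta=|\frac12-\frac1p|$. Under Assumption~\ref{as:gain}, all $P\in\mathcal P$ and $\bm z\in[0,z_\infty]^n$ satisfy
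\[
\norm{\mathcal T_{\bm y}(\bm z;P)}_p\le\Lambda\,z_\infty\bar p\,\norm{A^T}_p\norm{\bm y}_p ,
\]
where $\Lambda=\Lambda_\beta$ if $\beta<\alpha$, and $\Lambda=2m^{\beta-\alpha}\ln(em)$ otherwise.

Conversely, if $\gamma>1$, then for arbitrarily large $m$ there is a symmetric nonnegative $A\in\R^{m\times m}$ with $\norm{A}_\infty\le\gamma$ and a $\bm y\ne\bm0$ such that
\[
\norm{\mathcal T_{\bm y}(\bm1;I)}_p\ge k_\gamma m^{\beta-\alpha}\norm{\bm y}_p .
\]
\end{theorem}

Proposition~12 of~\cite{LRC} asserts that $\norm{\mathcal T_{\bm y}(\bm z;P)}_p\le\norm{\bm z}_\infty\norm{P}_2\norm{A}_p\norm{\bm y}_p$ for all $p\ge2$. By Theorem~\ref{thm:lp}, this fails by a power of $m$ when $\beta>\alpha$. The case $p=2$ is correct. Using that case together with $\norm{\bm u}_\infty\le\norm{\bm u}_2$ changes only quantities inside the logarithms of the GEBs in~\cite{LRC}.

\section{Resolvent Estimates for the Tikhonov Layer}

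This section proves the two estimates on which the theorems rest: a Schatten-norm bound for residuals, and a family of matrices showing that its range cannot be enlarged.

\subsection{A Two-Point Inequality}

Fix $1<t<\infty$ and put $\beta=|\frac12-\frac1t|$. Let
\[
\psi(x)=\sgn(x)|x|^{t-1},\qquad g(x)=\sgn(x)|x|^{t/2}.
\]
These functions act on a rectangular matrix by acting on its singular values and keeping its singular vectors. Then $\ip{X}{\psi(X)}=\norm{g(X)}_{S_2}^2=\norm{X}_{S_t}^t$.

\begin{lemma}\label{lem:two}
For real matrices $X,X'$ of the same size,
\begin{multline*}
\ip{X-X'}{\psi(X)-\psi(X')}\\
\le(1+\mu(\beta)^2)\norm{g(X)-g(X')}_{S_2}^2 .
\end{multline*}
\end{lemma}
\begin{proof}
We begin with scalars $x,x'$. The claim is clear if $xx'=0$. Otherwise, write $e^{2s}=|g(x)/g(x')|$ and $q=|g(x)g(x')|$.

If $xx'>0$, the left side equals
\begin{align*}
2q(\cosh2s-\cosh4\beta s)&\le2q(\cosh2s-1)\\
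&=(g(x)-g(x'))^2 .
\end{align*}
If $xx'<0$, it equals
\[
2q(\cosh2s+\cosh4\beta s)=4q(\cosh^2s+\sinh^22\beta s),
\]
while $(g(x)-g(x'))^2=4q\cosh^2s$. The definition of $\mu$ finishes the scalar case.

Next, let $X,X'$ be symmetric, with orthonormal eigenvectors $\bm v_k,\bm v_l'$ and eigenvalues $x_k,x_l'$. For any functions $f_1,f_2$, applied spectrally,
\begin{multline*}
\ip{f_1(X)-f_1(X')}{f_2(X)-f_2(X')}=\\
\sum_{k,l}\ip{\bm v_k}{\bm v_l'}^2(f_1(x_k)-f_1(x_l'))(f_2(x_k)-f_2(x_l')).
\end{multline*}
The scalar case applies to each term.

Finally, replace a general $X$ by $\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$, and do the same for $X'$. This operation commutes with odd functions and doubles both sides of the inequality.
\end{proof}

\subsection{Schatten Bound for the Residuals}

Take a finite family $(P_e)_{e\in E}$ in $\mathcal P$, vectors $\bm z_1,\dots,\bm z_N\in[0,z_\infty]^n$, and vectors $\bm y_1,\dots,\bm y_N\in\R^m$. For each measurement index $a\in\{1,\dots,m\}$, define $|E|\times N$ matrices by
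\begin{align*}
X_a(e,i)&=\big[(I+A_{\bm z_i}P_eA_{\bm z_i}^T)^{-1}\bm y_i\big]_a,\\
Y_a(e,i)&=[\bm y_i]_a .
\end{align*}
Rows correspond to hypotheses and columns to training signals. Note that $Y_a$ has rank at most one.

\begin{prop}\label{prop:schatten}
If Assumption~\ref{as:gain} holds and $\beta=|\frac12-\frac1t|<\alpha$, then
\[
\Big(\sum_a\norm{X_a}_{S_t}^t\Big)^{1/t}\le\Lambda_\beta\Big(\sum_a\norm{Y_a}_{S_t}^t\Big)^{1/t}.
\]
\end{prop}
\begin{proof}
Let $G_{ab}(e,i)=[A_{\bm z_i}P_eA_{\bm z_i}^T]_{ab}$. Then $G_{ab}=G_{ba}$ and
\begin{equation}\label{eq:system}
X_a+\sum_bG_{ab}\odot X_b=Y_a .
\end{equation}
For each $j,k$, define the matrix
\begin{equation}\label{eq:R}
R_{jk}(e,i)=[P_e]_{jk}\cdot[\bm z_i]_j[\bm z_i]_k .
\end{equation}
It has rank at most one, and $G_{ab}=\sum_{j,k}A_{aj}A_{bk}R_{jk}$.

A vector with entries in $[-1,1]$ is an average of sign vectors. Hence $R_{jk}$ is $z_\infty^2\bar P_{jk}$ times an average of rank-one sign matrices. Put $\bar G=z_\infty^2|A|\bar P|A|^T$, which is symmetric with row sums at most $\gamma^2$. The convex hull of the rank-one sign matrices is symmetric about the origin, so
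\[
G_{ab}=\bar G_{ab}\,\E[U_{ab}]
\]
for random rank-one sign matrices $U_{ab}$.

The map $Z\mapsto U_{ab}\odot Z$ multiplies $Z$ on each side by a diagonal orthogonal matrix. It therefore preserves Schatten norms and commutes with $\psi$ and $g$.

For families $Z=(Z_a)$ and $Z'=(Z_a')$, define
\[
\mathcal Q(Z,Z')=\gamma^2\sum_a\ip{Z_a}{Z_a'}-\sum_{a,b}\ip{G_{ab}\odot Z_b}{Z_a'} .
\]
Expanding, and using the symmetry of $G$ and $\bar G$, shows that
\begin{multline*}
\mathcal Q(Z,Z')=\sum_a\Big(\gamma^2-\sum_b\bar G_{ab}\Big)\ip{Z_a}{Z_a'}\\
+\frac12\sum_{a,b}\bar G_{ab}\E\ip{Z_a-U_{ab}\odot Z_b}{Z_a'-U_{ab}\odot Z_b'} .
\end{multline*}
All coefficients here are nonnegative. Write $\mu=\mu(\beta)$ and $\Phi=\sum_a\norm{X_a}_{S_t}^t$. Applying Lemma~\ref{lem:two} to each term gives
\[
\mathcal Q(X,\psi(X))\le(1+\mu^2)\mathcal Q(g(X),g(X))\le(1+\mu^2)\gamma^2\Phi .
\]
The second inequality uses the first formula for $\mathcal Q$ and the fact that each $A_{\bm z_i}P_eA_{\bm z_i}^T$ is positive semidefinite.

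Pairing (\ref{eq:system}) with $\psi(X_a)$ and summing over $a$, we obtain
\begin{align*}
\sum_a\ip{Y_a}{\psi(X_a)}&=(1+\gamma^2)\Phi-\mathcal Q(X,\psi(X))\\
&\ge(1-\gamma^2\mu^2)\Phi .
\end{align*}
By H\"older's inequality, the left side is at most $(\sum_a\norm{Y_a}_{S_t}^t)^{1/t}\Phi^{1-1/t}$. This proves the claim.
\end{proof}

\subsection{Extremal Sensing Matrices}

We first compute how a Tikhonov solution propagates along a path.

\begin{lemma}\label{lem:path}
Let $W$ be symmetric, let $L$ be odd, and let $\omega>0$. Suppose that orthonormal vectors $\bm\phi_0,\dots,\bm\phi_L$ satisfy $W\bm\phi_l=\omega(\bm\phi_{l-1}+\bm\phi_{l+1})$, with $\bm\phi_{-1}=\bm\phi_{L+1}=\bm0$. Then $T(W)\bm\phi_0$ lies in their span, and
\[
|\ip{\bm\phi_L}{T(W)\bm\phi_0}|\ge\frac{e^{-\eta L}}{1+\omega},\qquad\eta=\arsinh\frac1{2\omega}.
\]
\end{lemma}
\begin{proof}
On the span, $W$ acts as $\omega J$, where $J$ is the adjacency matrix of a path. Thus $T(W)$ acts as the imaginary part of $(I-\mathrm i\omega J)^{-1}$.

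By Cramer's rule, the corner entry of this inverse is $(\mathrm i\omega)^L/D_{L+1}$, where $D_0=D_1=1$ and $D_{k+1}=D_k+\omega^2D_{k-1}$. This entry is purely imaginary because $L$ is odd.

The number $\lambda=\omega e^\eta$ solves $\lambda^2=\lambda+\omega^2$ and lies in $[1,1+\omega]$. Induction gives $D_k\le\lambda^k$, so the entry has modulus at least $e^{-\eta L}/\lambda$.
\end{proof}

We will also use the elementary inequality
\begin{equation}\label{eq:arsinh}
e^{\arsinh(x/\kappa)}\le(\gamma/\kappa)\,e^{\arsinh(x/\gamma)}
\end{equation}
for $x\ge0$ and $0<\kappa\le\gamma$.

\begin{prop}\label{prop:tree}
Let $\gamma>1$, and let $s$ attain the infimum in (\ref{eq:alpha}). For every odd $L$, there is a symmetric nonnegative matrix $H$ with $\norm{H}_\infty\le1$, of order $M\in[e^{2sL},C_\gamma e^{2sL}]$, such that
\[
\norm{T(\kappa H)}_p\ge k_\gamma(\kappa/\gamma)^LM^{\beta-\alpha}
\]
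for all $0<\kappa\le\gamma$ and $1\le p\le\infty$. Here $\beta=|\frac12-\frac1p|$.
\end{prop}
\begin{proof}
Let $h_l=\lceil e^{sl}+(\cosh s-1)^{-1}\rceil$ for integers $l$. Then
\[
h_{l-1}+h_{l+1}\le2h_l\cosh s .
\]
Partition the indices into layers $0,\dots,L$, where layer $l$ has $h_l^2$ elements. Set every entry of $H$ between layers $l$ and $l+1$ equal to $(2h_lh_{l+1}\cosh s)^{-1}$, and set all other entries to zero. A row in layer $l$ has sum at most $(h_{l-1}+h_{l+1})/(2h_l\cosh s)\le1$.

Let $\bm\phi_l$ be the indicator of layer $l$ divided by $h_l$. Lemma~\ref{lem:path} applies to $W=\kappa H$ with $\omega=\kappa/(2\cosh s)$. By (\ref{eq:arsinh}) and the choice of $s$, we have $e^\eta\le(\gamma/\kappa)e^{2\alpha s}$. For $p\le2$, with conjugate exponent $p'$, it follows that
\begin{align*}
\norm{T(W)}_p&\ge\frac{|\ip{\bm\phi_L}{T(W)\bm\phi_0}|}{\norm{\bm\phi_L}_{p'}\norm{\bm\phi_0}_p}\\
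&\ge\frac{(\kappa/\gamma)^Le^{-2\alpha sL}}{1+\gamma}\Big(\frac{h_L}{h_0}\Big)^{2\beta}.
\end{align*}
Since $h_L\ge e^{sL}$ and $h_0\le C_\gamma$, this is the claim. The case $p>2$ follows by duality, because $T(W)$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Let $R=(I+A_{\bm z}PA_{\bm z}^T)^{-1}$. Because $P$ is symmetric, $\norm{P}_p\le\bar p$, so it suffices to show that $\norm{R}_p\le\Lambda$.

Proposition~\ref{prop:schatten} with $|E|=N=1$ does this when $\beta<\alpha$. Otherwise, put $\delta=1/\ln(em)$ and choose $t$ between $2$ and $p$ with $|\frac12-\frac1t|=(1-\delta)\alpha$. By (\ref{eq:Lambda}),
\[
\norm{R}_p\le m^{|1/p-1/t|}\norm{R}_t\le\sqrt e\,m^{\beta-\alpha}\ln(em).
\]
For the converse, take $A=\gamma H$ in Proposition~\ref{prop:tree}.
\end{proof}

\section{Conclusion and Future Work}

The covariance of the output layer of a CG network can be learned from a training set whose size is independent of the signal dimension. The worst-case rate is $N^{-\alpha(\gamma)}$, up to logarithms. The exponent measures how far from $p=2$ the Tikhonov solution remains bounded on $\ell_p$.

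Several questions remain open. Our upper and lower bounds differ by a factor of order $\ln^2N$. The upper bound does not cover a covariance shared with the earlier layers, or an active output projection. It gives no dimension-free rate for full covariances or for dense Gaussian sensing matrices, whose gain grows with $n$. Finally, our hard distributions have signal-dependent noise, so faster rates may hold for CG signals in independent noise.

\section{Appendix: Preliminaries}

\subsection{Rademacher Complexity}

Let $\bm\sigma$ be uniform on $\{\pm1\}^N$. For a class with losses $\ell_i(h)$ on the $i$th training pair, set
\[
\mathcal R_{\mathcal S}=\E_{\bm\sigma}\sup_h\frac1N\sum_i\sigma_i\ell_i(h).
\]
We use two standard facts~\cite[Ch.~26]{SB}.
\begin{enumerate}
\item By symmetrization, each of $\sup(\mathcal L-\mathcal L_{\mathcal S})$ and $\sup(\mathcal L_{\mathcal S}-\mathcal L)$ has mean at most $2\E\mathcal R_{\mathcal S}$.
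\item By McDiarmid's inequality, if the losses lie in $[0,D]$, each supremum exceeds its mean by more than $D\sqrt{\ln(1/\varepsilon)/(2N)}$ with probability at most $\varepsilon$.
\end{enumerate}

\subsection{Contraction to the Trace Norm}

The usual contraction principle would allow a different maximizing covariance for each pixel. The next lemma lets us keep a single one.

\begin{lemma}\label{lem:contr}
Let $f_1,\dots,f_N:\R\to\R$ be $1$-Lipschitz. Let $C$ be any $2^N\times N$ matrix, with rows indexed by $\bm\sigma\in\{\pm1\}^N$. Then
\[
\E_{\bm\sigma}\sum_i\sigma_if_i(C(\bm\sigma,i))\le2^{-N/2}\norm{C}_{S_1}.
\]
\end{lemma}
\begin{proof}
Let $\Sigma=2^{-N}C^TC$, and let $Q$ be positive definite. Adding and subtracting a quadratic penalty bounds the left side by
\[
\E\sup_{\bm x\in\R^N}\Big[\sum_i\sigma_if_i(x_i)-\tfrac12\bm x^TQ^{-1}\bm x\Big]+\tfrac12\tr(Q^{-1}\Sigma).
\]
As in~\cite{MZ}, we remove the functions $f_i$ one at a time. Condition on all signs except $\sigma_i$, and collect the other terms in $F(\bm x)$. Averaging the supremum over $\sigma_i$ gives
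\begin{multline*}
\tfrac12\sup_{\bm x,\bm x'}[F(\bm x)+F(\bm x')+f_i(x_i)-f_i(x_i')]\\
\le\tfrac12\sup_{\bm x,\bm x'}[F(\bm x)+F(\bm x')+|x_i-x_i'|].
\end{multline*}
The absolute value can be dropped by symmetry in $\bm x$ and $\bm x'$. Thus replacing $f_i$ by the identity does not decrease the expectation.

After $N$ replacements, the supremum is $\frac12\bm\sigma^TQ\bm\sigma$, which has mean $\frac12\tr Q$. Taking $Q=\Sigma^{1/2}+\delta I$ and letting $\delta\to0$ gives the bound $\tr\Sigma^{1/2}=2^{-N/2}\norm{C}_{S_1}$.
\end{proof}

\section{Appendix: Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

The proof has four steps. Step (1) bounds the Rademacher complexity by trace norms of matrices of estimates. Step (2) passes from estimates to residuals. Step (3) applies Proposition~\ref{prop:schatten}, and Step (4) chooses the Schatten exponent.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
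Fix $\zeta\in\mathcal Z$ and $\mathcal S$, and put $\bm z_i=\zeta(\bm y_i)$. Let $0\le\beta<\alpha$, and define $t\in(1,2]$ by $\frac1t=\frac12+\beta$.

\textbf{Step (1).} For each $\bm\sigma$, choose $P_{\bm\sigma}\in\mathcal P$ attaining the supremum in $\mathcal R_{\mathcal S}$. For each pixel $j$, let
\[
C_j(\bm\sigma,i)=[\widehat{\bm c}(\bm y_i;\zeta,P_{\bm\sigma})]_j .
\]
Apply Lemma~\ref{lem:contr} to $C_j$ with $f_i(x)=|x-[\bm c_i]_j|$. Since $C_j$ has at most $N$ nonzero singular values, $\norm{C_j}_{S_1}\le N^{1/2-\beta}\norm{C_j}_{S_t}$. Summing over $j$ gives
\[
\mathcal R_{\mathcal S}\le\frac{2^{-N/2}N^{1/2-\beta}}{nN}\sum_j\norm{C_j}_{S_t}.
\]

\textbf{Step (2).} Form $X_a$, $Y_a$, and the matrices $R_{jk}$ of (\ref{eq:R}) from the family $(P_{\bm\sigma})$. Then
\[
C_j=\sum_{k,a}A_{ak}\,R_{jk}\odot X_a .
\]
The representation of $R_{jk}$ by sign matrices shows that $\norm{R_{jk}\odot X_a}_{S_t}\le z_\infty^2\bar P_{jk}\norm{X_a}_{S_t}$. Therefore
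\[
\sum_j\norm{C_j}_{S_t}\le z_\infty^2\bar p\norm{A}_\infty\sum_a\norm{X_a}_{S_t}.
\]

\textbf{Step (3).} All rows of $Y_a$ are equal, so $\norm{Y_a}_{S_t}^2=2^N\sum_i[\bm y_i]_a^2$. Using Proposition~\ref{prop:schatten} between two applications of H\"older's inequality,
\begin{align*}
\sum_a\norm{X_a}_{S_t}&\le m^{1-1/t}\Lambda_\beta\Big(\sum_a\norm{Y_a}_{S_t}^t\Big)^{1/t}\\
&\le\sqrt m\,\Lambda_\beta\Big(\sum_a\norm{Y_a}_{S_t}^2\Big)^{1/2}\\
&\le\Lambda_\beta2^{N/2}\sqrt{mN}\,y_{\max}.
\end{align*}
Combining the three steps yields
\[
\mathcal R_{\mathcal S}\le\Lambda_\beta BN^{-\beta}.
\]

\textbf{Step (4).} Take $\beta=(1-\delta)\alpha$ with $\delta=1/\ln(eN)$. By (\ref{eq:Lambda}),
\[
2\mathcal R_{\mathcal S}\le2\sqrt e\,B\ln(eN)N^{-\alpha}\le4B\ln(eN)N^{-\alpha}.
\]
If $\gamma<1$, we may instead use $\mu\le1$ and let $\beta\uparrow\frac12$. This gives $2\mathcal R_{\mathcal S}\le2B/((1-\gamma^2)\sqrt N)$.

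The losses lie in $[0,B+c_{\max}/\sqrt n]$. Symmetrization, McDiarmid's inequality, and a union bound over $\mathcal Z$ and the two signs now prove the GEB.

Finally, an empirical loss minimizer satisfies $\E\mathcal L_{\mathcal S}(\widehat{\bm c}_{\mathcal S})\le\inf_{\mathcal H}\mathcal L$. Hence
\begin{equation}\label{eq:erm}
\E\mathcal L(\widehat{\bm c}_{\mathcal S})-\inf_{\mathcal H}\mathcal L\le\E\sup_{\mathcal H}(\mathcal L-\mathcal L_{\mathcal S}),
\end{equation}
which proves the last statement.
\end{proof}

\section{Appendix: Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We first show that a diagonal covariance can control the signs of many separate inputs to a given Tikhonov operator, at little cost in gain.

\begin{lemma}\label{lem:switch}
Let $\gamma\ge1$ and $0<\tau\le1/(24\gamma)$. Let $W\in\R^{d\times d}$ satisfy $\norm{W}_1,\norm{W}_\infty\le(1-3\tau)\gamma$. Suppose that $M\ge2N$ vectors $\bm w_1,\dots,\bm w_M$ have disjoint supports and satisfy, for some $\Delta$,
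\[
\norm{\bm w_v}_2=1,\qquad\norm{T(W)\bm w_v}_1\ge\Delta\ge100\norm{\bm w_v}_1/\tau .
\]
Then there is an $A\in\R^{2d\times3d}$ with $\norm{A}_1,\norm{A}_\infty\le\gamma$ for which every learning rule has expected excess loss over $\mathcal H_0$ at least
\[
\frac{\tau\Delta B}{34\gamma\sqrt d}
\]
under some $\mathcal D$ with $y_{\max}=1$ and $c_{\max}=\frac12$.
\end{lemma}
\begin{proof}
Let $\lambda=(1+\frac{16}{11}\tau^2)^{1/2}\le1+\tau$, and set
\[
A=\begin{pmatrix}\lambda W&\tau I&\tau I\\0&\frac12I&-\frac12I\end{pmatrix}.
\]
Its absolute row and column sums are at most $\gamma$, because $(1+\tau)(1-3\tau)\gamma+2\tau\le\gamma$.

For $\bm\theta\in\{\pm1\}^M$, let $\Theta$ be the diagonal sign matrix that equals $\theta_v$ on the support of $\bm w_v$ and $1$ elsewhere. Put $P_\pm=(3I\pm\Theta)/4$. The covariance $P_{\bm\theta}=\Diag(I,P_+,P_-)$ is allowed in $\mathcal H_0$, and
\[
I+AP_{\bm\theta}A^T=\begin{pmatrix}(1+\frac32\tau^2)I+\lambda^2WW^T&\frac\tau4\Theta\\[2pt]\frac\tau4\Theta&\frac{11}8I\end{pmatrix}.
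\]
For the measurement $\bm y=(\bm0,\bm w_v)$, block elimination shows that the residual $(\bm r_1,\bm r_2)$ satisfies
\begin{equation}\label{eq:elim}
\begin{aligned}
\bm r_2&=\tfrac8{11}\big(\bm w_v-\tfrac\tau4\Theta\bm r_1\big),\\
\lambda^2(I+WW^T)\bm r_1&=-\tfrac{2\tau}{11}\theta_v\bm w_v .
\end{aligned}
\end{equation}
The first block of the estimate is therefore $\lambda W^T\bm r_1=\theta_v\bm\xi_v$, where
\[
\bm\xi_v=-\frac{2\tau}{11\lambda}T(W)\bm w_v .
\]
We have $\norm{\bm\xi_v}_1\ge\tau\Delta/6$ and $\norm{\bm\xi_v}_2\le\frac12$.

The other two blocks of the estimate are $P_\pm(\tau\bm r_1\pm\bm r_2/2)$. From (\ref{eq:elim}),
\begin{align*}
\norm{\bm r_1}_1&\le\tau\norm{\bm w_v}_1+\gamma\norm{\bm\xi_v}_1,\\
\norm{\bm r_2}_1&\le\norm{\bm w_v}_1+\tau\norm{\bm r_1}_1 .
\end{align*}
Hence the total $\ell_1$ norm of these two blocks is at most
\begin{align}
2\tau\norm{\bm r_1}_1+\norm{\bm r_2}_1&\le2\norm{\bm w_v}_1+3\tau\gamma\norm{\bm\xi_v}_1\nonumber\\
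&\le\tfrac14\norm{\bm\xi_v}_1 .\label{eq:oracle}
\end{align}

Let $\mathcal D_{\bm\theta}$ draw $v$ uniformly and return $\bm y=(\bm0,\bm w_v)$ and $\bm c=(\theta_v\bm\xi_v,\bm0,\bm0)$. Write $\bar\xi=\frac1M\sum_v\norm{\bm\xi_v}_1$. By (\ref{eq:oracle}), the hypothesis with covariance $P_{\bm\theta}$ has actual loss at most $\bar\xi/(4n)$.

Now draw $\bm\theta$ uniformly. Each index $v$ is absent from the training set with probability at least $1-N/M\ge\frac12$. On that event, $\theta_v$ is independent of the output of the learning rule. Every vector $\bm x$ satisfies
\[
\tfrac12\norm{\bm x-\bm\xi_v}_1+\tfrac12\norm{\bm x+\bm\xi_v}_1\ge\norm{\bm\xi_v}_1 ,
\]
so the rule has average loss at least $\bar\xi/(2n)$.

For some $\bm\theta$, its expected excess loss is thus at least $\bar\xi/(4n)\ge\tau\Delta/(24n)$. Since $B\le\gamma\sqrt{2d}/n$, the lemma follows.
\end{proof}

Proposition~\ref{prop:tree} provides one input that is amplified in $\ell_1$, while Lemma~\ref{lem:switch} needs $2N$ of them with disjoint supports. Step (1) below creates these copies by lifting $H$ to a group, and Step (2) deduces (\ref{eq:lower}). Step (3) gives the smaller example.

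\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both constructions, $L$ is an odd integer of order $\ln N$, and we set
\[
\tau=\frac1{24\gamma L},\qquad\kappa=(1-3\tau)\gamma .
\]
Then $(\kappa/\gamma)^L\ge1-3\tau L\ge\frac78$.

\textbf{Step (1).} Take the least odd $L$ for which the matrix $H$ of Proposition~\ref{prop:tree} has order $M\ge2N$. Then $M\le C_\gamma N$. The $\ell_1$ operator norm is attained at a coordinate vector, so for some index $o$,
\begin{equation}\label{eq:column}
\norm{T(\kappa H)\bm e_o}_1\ge k_\gamma M^{1/2-\alpha}.
\end{equation}

Let $\mathbb G$ be the group of $M\times M$ signed permutation matrices, and let $d=|\mathbb G|$. We claim that $H=\E[\Pi]$ for a random $\Pi\in\mathbb G$. Increase the diagonal of $H$ to obtain a doubly stochastic matrix $H'$. By Birkhoff's theorem, $H'$ is the mean of a random permutation matrix. Multiply each entry $(a,b)$ of that matrix by an independent sign with mean $H_{ab}/H'_{ab}$, using any sign where $H'_{ab}=0$. This proves the claim.

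Define $W$ on functions $f:\mathbb G\to\R$ by
\[
(Wf)(U)=\kappa\,\E f(\Pi^TU).
\]
Its row and column sums equal $\kappa$, and $(W^Tf)(U)=\kappa\,\E f(\Pi U)$.

For each $v\in\{1,\dots,M\}$, embed $\R^M$ into these functions by
\[
(\iota_v\bm x)(U)=\ip{\bm x}{U\bm e_v}.
\]
Since $\E\Pi=H=H^T$, we have $W\iota_v=W^T\iota_v=\iota_v\kappa H$. Consequently,
\[
T(W)\iota_v=\iota_vT(\kappa H).
\]
As $U$ ranges over $\mathbb G$, the vector $U\bm e_v$ takes each value $\pm\bm e_a$ equally often. Thus $\norm{\iota_v\bm x}_p^p=(d/M)\norm{\bm x}_p^p$ for $p=1,2$.

\textbf{Step (2).} Let $\bm w_v=\sqrt{M/d}\,\iota_v\bm e_o$. Its support is $\{U:U\bm e_v=\pm\bm e_o\}$, and these sets are disjoint for different $v$. By Step (1), $\norm{\bm w_v}_2=1$, $\norm{\bm w_v}_1=\sqrt{d/M}$, and
\begin{align*}
\norm{T(W)\bm w_v}_1&=\sqrt{d/M}\,\norm{T(\kappa H)\bm e_o}_1\\
&\ge k_\gamma\sqrt d\,M^{-\alpha}=:\Delta ,
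\end{align*}
where the inequality is (\ref{eq:column}). Because $\alpha<\frac12$, the condition $\Delta\ge100\norm{\bm w_v}_1/\tau$ holds for $N\ge C_\gamma$. Lemma~\ref{lem:switch} now gives (\ref{eq:lower}).

\textbf{Step (3).} Let $\gamma\ge3$, and take the least odd $L$ with $M=4^L\ge2N$. Define
\[
F=\frac12\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes2},\qquad O_l=I_{4^{l-1}}\otimes F\otimes I_{4^{L-l}} .
\]
Each $O_l$ is symmetric and orthogonal, with absolute row sums equal to $2$.

Take $L+1$ layers of size $M$, so that $d=(L+1)M$. Let $W$ be the symmetric matrix whose only nonzero blocks are $\frac\kappa4O_l$, placed between layers $l-1$ and $l$. Then $\norm{W}_1=\norm{W}_\infty\le\kappa$.

Let $\bm w_v$ be the $v$th coordinate vector of layer $0$. For fixed $v$, let $\bm\phi_l$ be the vector $O_l\cdots O_1\bm e_v$ placed in layer $l$, with $\bm\phi_0=\bm w_v$. Lemma~\ref{lem:path} applies with $\omega=\kappa/4$, and (\ref{eq:arsinh}) gives $e^\eta\le(\gamma/\kappa)e^{2/\gamma}$. The vectors $\bm\phi_l$ have disjoint supports and $\norm{\bm\phi_L}_1=2^L$, so
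\[
\norm{T(W)\bm w_v}_1\ge k_\gamma2^Le^{-2L/\gamma}=:\Delta .
\]
Since $2/\gamma<\ln2$, we have $\tau\Delta\ge100$ for $N\ge C_\gamma$. Lemma~\ref{lem:switch} then gives $n=3d\le C_\gamma N\ln N$ and expected excess loss at least
\[
k_\gamma BL^{-3/2}e^{-2L/\gamma}\ge k_\gamma BN^{-1/(\gamma\ln2)}(\ln N)^{-3/2}.
\]

The last statement of the theorem follows by applying either bound to an empirical loss minimizer and using (\ref{eq:erm}).
\end{proof}

\begin{thebibliography}{99}
\bibitem{GL} K. Gregor and Y. LeCun, ``Learning fast approximations of sparse coding,'' in \emph{Proc. ICML}, 2010.
\bibitem{CGNet} C. Lyons, R. G. Raj, and M. Cheney, ``A compound Gaussian least squares algorithm and unrolled network for linear inverse problems,'' \emph{IEEE Trans. Signal Process.}, vol. 71, 2023.
\bibitem{DRCGNet} C. Lyons, R. G. Raj, and M. Cheney, ``Deep regularized compound Gaussian network for solving linear inverse problems,'' \emph{IEEE Trans. Comput. Imaging}, vol. 10, 2024.
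\bibitem{LRC} C. Lyons, R. G. Raj, and M. Cheney, ``On generalization bounds for deep compound Gaussian neural networks,'' arXiv:2402.13106, 2024.
\bibitem{BRS} A. Behboodi, H. Rauhut, and E. Schnoor, ``Compressive sensing and neural networks from a statistical learning perspective,'' in \emph{Compressed Sensing in Information Processing}. Birkh\"auser, 2022.
\bibitem{KP} V. Kouni and Y. Panagakis, ``DECONET: An unfolding network for analysis-based compressed sensing with generalization error bounds,'' \emph{IEEE Trans. Signal Process.}, vol. 71, 2023.
\bibitem{CMR} H.-H. Chou, J. Maly, and H. Rauhut, ``Compressive sensing -- introduction and relations to deep learning,'' arXiv:2608.24211, 2026.
\bibitem{ADLRS} G. S. Alberti, E. De Vito, M. Lassas, L. Ratti, and M. Santacesaria, ``Learning the optimal Tikhonov regularizer for inverse problems,'' in \emph{Proc. NeurIPS}, 2021, arXiv:2106.06513.
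\bibitem{GRS} N. Golowich, A. Rakhlin, and O. Shamir, ``Size-independent sample complexity of neural networks,'' in \emph{Proc. COLT}, 2018.
\bibitem{LS} V. A. Liskevich and Yu. A. Semenov, ``Some problems on Markov semigroups,'' in \emph{Schr\"odinger Operators, Markov Semigroups, Wavelet Analysis, Operator Algebras}. Akademie Verlag, 1996.
\bibitem{KS} D. Kinzebulatov and Yu. A. Sem\"enov, ``On the theory of the Kolmogorov operator in the spaces $L^p$ and $C_\infty$. I,'' arXiv:1709.08598, 2017.
\bibitem{Carlen} E. Carlen, ``Trace inequalities and quantum entropy: An introductory course,'' \emph{Contemp. Math.}, vol. 529, 2010.
\bibitem{MZ} R. Meir and T. Zhang, ``Generalization error bounds for Bayesian mixture algorithms,'' \emph{J. Mach. Learn. Res.}, vol. 4, 2003.
\bibitem{FP} A. Fig\`a-Talamanca and M. A. Picardello, \emph{Harmonic Analysis on Free Groups}. Marcel Dekker, 1983.
\bibitem{Tessera} R. Tessera, ``The inclusion of the Schur algebra in $B(\ell^2)$ is not inverse-closed,'' arXiv:0910.3285, 2009.
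\bibitem{SB} S. Shalev-Shwartz and S. Ben-David, \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge Univ. Press, 2014.
\end{thebibliography}
\end{document}
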